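\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\late}{\operatorname{late}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Nearly Tight Bounds on Average Lateness in Pinwheel Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pinwheel instance of density at most 1 need not be schedulable, so some jobs may have to be late. Fetik showed that the density gap for minimum period $m$ is governed by the \emph{maximum} lateness that such instances force, and placed that quantity between $(\log m)^{1-o(1)}$ and $O(\log^3 m)$. We determine the exponent for \emph{average} lateness. Every instance with $n$ jobs and density at most 1 has a periodic schedule in which $O(\log n\,(\log\log n)^3)$ jobs are overdue on an average day. Some such instances force $\Omega(\log n/\log\log n)$. The upper bound is an existence result and allows arbitrary integer periods. The exponent for maximum lateness, and hence for the density gap itself, remains open.
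\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

A pinwheel instance is a list $A=(a_1,\dots,a_n)$ of positive integer periods, with density $D(A)=\sum_j 1/a_j$. One job can be visited each day, and consecutive visits to job $j$ should be at most $a_j$ days apart. Let $G(m)$ be the infimum of the densities of unschedulable instances with all periods at least $m$. The quantity $1-G(m)$ is the \emph{density gap}.

Since this gap is positive, deadlines can be missed even when there is enough capacity. We ask by how much. A \emph{cycle} is a periodic assignment of days to jobs in which every job occurs, with idle days allowed. A visit to job $j$ made $g$ days after the previous one has \emph{lateness} $(g-a_j)_+$. For a cycle $S$ of length $P$, define
\[
\late(S)=\frac1P\cdot(\text{total lateness of the visits in one period}).
\]
Call job $j$ \emph{overdue} on a day if it has no visit in the $a_j$ days ending with that day. Then $\late(S)$ is the average number of overdue jobs, and it vanishes exactly when $S$ is valid. Filling idle days cannot increase it, and when no day is idle it is also the mean lateness of a visit. We study
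\[
W(n)=\sup_A\ \inf_S\ \late(S),
\]
where $A$ ranges over instances with at most $n$ jobs and $D(A)\le 1$.

\subsection{Related Work}

The pinwheel problem is due to Holte et al.~\cite{holte}, and Kawamura~\cite{kawamura} proved $G(1)=\frac56$. Mishra, Rho and Kleinberg~\cite{mrk} proved $G(4)\ge0.84$ and emphasized how far apart the known bounds on the gap were, namely $\Omega(1/m)$ and $O(1/\sqrt m)$~\cite{kkk}. The exact values $G(4)=\frac{17}{20}$ and $G(5)=\frac{13}{15}$ are now known~\cite{arisan,fgow}.

The closest work to ours is by Fetik~\cite{fetik}. Let $J(m)$ be the least integer such that every instance with periods in $[m,2m]$ and density at most 1 has a cycle with maximum lateness at most $J(m)$. Fetik proved
\[
\frac{\log m}{(\log\log\log m)^2}\ \lesssim\ J(m)\ \asymp\ m\,(1-G(m))\ \lesssim\ \log^3 m .
\]
So the density gap is itself a question about lateness. His upper bound gives average lateness $O(\log^3m)$ for periods in $[m,2m]$. His lower bound theorem says that some visit is very late, which by itself does not bound the average.

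Our upper bound starts from evenly spaced visits with random phases, as in~\cite{kst,fetik}. It also uses the halving of fractional intervals from algorithmic necklace splitting~\cite{alon}, walks from discrepancy theory~\cite{lm,bdg}, and a variant of Lewis weights~\cite{lewis}. Our hard instance has the same architecture as Fetik's: a large group of equal periods, and many scales of nearby periods with randomly omitted digits. Both lower bounds use Fourier multipliers and Maurey's sampling method~\cite{rv}. Ours allows visits to be late as well as early, and it loses more in the iterated logarithms.

\subsection{Contribution}

We prove that $W(n)=(\log n)^{1+o(1)}$. Specifically, we
\begin{enumerate}
\item Show that every instance with $n$ jobs and density at most 1 has a cycle $S$ with $\late(S)=O(\log n\,(\log\log n)^3)$ (Theorem~\ref{thm:upper}).
\item Construct, for every large $m$, an instance with periods in $[m,2m]$ and density at most 1 for which every cycle has $\late(S)=\Omega(\log m/\log\log m)$ (Theorem~\ref{thm:lower}).
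\end{enumerate}
Instances of the second kind have at most $2m$ jobs, so the average version of $J(m)$ is also $(\log m)^{1+o(1)}$. We do not improve the bounds on $J(m)$ or $G(m)$.

Throughout, $e(x)=e^{2\pi ix}$, and $\lesssim$ and $\asymp$ hide constant factors.

\section{An Upper Bound for All Instances}

We first regard each visit as a smooth bump of large width, so that the total load is constant. We then halve the width repeatedly, moving the visits so that the load stays nearly constant. Lateness arises where consecutive visits to a job move by different amounts. At width $w$, we arrange for this to happen only about once per $w$ days.

\subsection{Setup}

Let $n$ be large. Put $\lambda=\ln n$ and $\Lambda=\lambda^{100}$. Let $w_0$ be the least power of two that is at least $4n^3$, and let $P=w_0^4$.

We replace the periods by real numbers $b_j$ as follows. Add a dummy job of period $n^3$ if $n$ is odd. Cap all periods at $n^3$ and multiply them by $1+2/n^2$. Sort them, pair consecutive ones, and give both jobs of a pair the larger period. Finally, round each reciprocal down to a multiple of $w_0/P$. Then $1<b_j\le w_0$, the number $P/b_j$ is a multiple of $w_0$, and $\rho:=\sum_j1/b_j\le1$. The pairing losses telescope, so
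\[
\sum_j(1-a_j/b_j)_+\le\sum_j\ln\frac{b_j}{\min(a_j,n^3)}\lesssim\lambda .
\]
Separating each pair gives two identical \emph{families} of jobs.

We place visit $k$ of job $j$ at $kb_j+\delta_{j,k}$ on the circle $\R/P\Z$, with $k$ taken modulo $P/b_j$. Let $\sigma$ have a unit mass at each visit, and let $V=\sum_{j,k}|\delta_{j,k+1}-\delta_{j,k}|$. Integrals in this section are over $[0,P]$.

\begin{lemma}\label{lem:days}
If $\sigma=\rho+F'$ for a periodic function $F$, then $A$ has a cycle $S$ with $\late(S)\lesssim\lambda+(V+\|F\|_1)/P$.
\end{lemma}

\begin{proof}
The measure $\sigma$ can be transported to the constant density $\rho$ at cost at most $\|F\|_1$, and from there to the integers at cost at most $P$. Each day receives mass $\rho\le1$. By integrality of bipartite matching, the visits can be moved to distinct days with total movement at most $\|F\|_1+P$.

Follow the visits to job $j$ in their original order. The steps have signed lengths $b_j+\Delta_{j,k}$, with $\sum|\Delta_{j,k}|\le V+2\|F\|_1+2P$. Each actual gap lies inside a forward step, and disjoint gaps inside a step have total lateness at most $(b_j-a_j)_++|\Delta_{j,k}|$. Sum over the $P/b_j$ steps of each job.
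\end{proof}

Fix an even probability density $\nu$ with $\hat\nu$ supported in $[-\frac14,\frac14]$, with $|\nu'|\le\nu$, and with $\nu(y)\lesssim e^{-c|y|^{2/3}}$. To get one, normalize $\prod_{i\ge1}\operatorname{sinc}^2(c'yi^{-3/2})$ for a small $c'>0$, as in Ingham~\cite{ingham}, and convolve with $\frac12e^{-|y|}$. Put $\nu_w(x)=\nu(x/w)/w$ and $\Phi_w=\nu_w*\nu_{w/2}*\nu_{w/4}*\cdots$. The density $\Phi_w$ has first absolute moment $O(w)$ and spectrum in $|f|\le1/(4w)$. Poisson summation gives
\begin{equation}\label{eq:split}
\Phi_w+\beta w\Phi_w'=\sum_{y\in\Z}\bigl(\nu(y)+\beta\nu'(y)\bigr)\,\Phi_{w/2}(\cdot-yw).
\end{equation}
For $|\beta|\le1$ the coefficients form a probability distribution on $\Z$. We call $\beta$ a \emph{tilt} and $y$ an \emph{offset}.

\subsection{Block Lengths and Weights}

The \emph{widths} are $w_0,w_0/2,\dots,1$. Job $j$ is \emph{awake} at width $w$ if $b_j>w$. In this subsection $j$ ranges over the awake jobs of one family, and $f$ ranges over the $d=P/w+1$ frequencies in $\frac1P\Z$ with $|f|\le1/(2w)$.

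Each job receives a parameter $t_j\in[1/w_0,1]$ and, for each width at which it is awake, a rate $r_j\in[0,4/w]$. Suppressing $w$ from the notation, define
\[
T_j=\max(1,t_jw),\qquad \tau_j=b_jT_j,\qquad \omega_j=r_j\tau_j,
\]
\[
D_j(f)=\min\bigl(T_j,\ 1/\!\operatorname{dist}(fb_j,\Z)\bigr)^2,\qquad \Gamma(f)=\frac4w+\sum_jr_jD_j(f),
\]
\[
\ell_j=\frac1P\sum_f\frac{D_j(f)}{\Gamma(f)},\qquad
s_j=\frac{\omega_j}P\sum_f\frac{D_j(f)}{\min_{|f'-f|\le1/\tau_j}\Gamma(f')},
\]
where $f'$ is real. We will use the elementary bound
\begin{equation}\label{eq:slow}
D_j(f')\le(1+\tau_j|f-f'|)^2D_j(f).
\end{equation}

\begin{lemma}\label{lem:design}
The parameters can be chosen so that at every width
\[
\ell_j\le1,\qquad s_j,\omega_j\le1/\Lambda,\qquad \sum_jr_j\le2/w,\qquad\sum_j1/\tau_j\lesssim\Lambda\lambda^2/w .
\]
\end{lemma}

\begin{proof}
Consider the map that adds $\ell_j-1$ to each $r_j$, adds $1/\Lambda-\max_ws_j$ to each $t_j$, and projects back to the allowed intervals. It is continuous, so Brouwer's theorem gives a fixed point.

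If $r_j=4/w$ or $T_j=1$, then $\ell_j\le\frac12$. Hence at the fixed point $\ell_j\le1$, and $r_j>0$ implies both $\ell_j=1$ and $T_j>1$. It follows that $\sum r_j=\sum r_j\ell_j\le d/P\le2/w$ and that $\omega_j=\omega_j\ell_j\le s_j$. If $t_j=1/w_0$, then $s_j=0$ at all widths, which is impossible at a fixed point. Thus $\max_ws_j\le1/\Lambda$, with equality whenever $t_j<1$.

Fix a width $w'$ and consider the jobs whose $\tau_j$ lie in one dyadic range. By \eqref{eq:slow}, the denominator in $s_j$ is at least a constant times the sum of $r_iD_i(f)$ over these jobs. They therefore satisfy $\sum s_j/\tau_j\lesssim1/w'$. There are $O(\lambda)$ ranges, so the jobs with $s_j=1/\Lambda$ at width $w'$ satisfy $\sum1/(b_jt_j)\lesssim\Lambda\lambda$. Summing over $w'$ and adding the jobs with $t_j=1$ gives $\sum_j1/(b_jt_j)\lesssim\Lambda\lambda^2$. Finally, $\tau_j\ge b_jt_jw$.
\end{proof}

Use these parameters for both families. At each width, divide the visits of each awake job into aligned \emph{blocks} whose length is the largest power of two at most $T_j$. Independently in each block, make a cut after a uniformly random visit. The block boundaries and cuts from all widths at least $w$ divide the visits into \emph{$w$-pieces}. These partitions are nested. Displacements will be constant on $w$-pieces until we pass to width $w/2$.

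Let $\sigma_c$ have a unit mass at each visit of a piece $c$, and let $u_c$ be its projection to the $d$-dimensional space of real trigonometric polynomials with the frequencies above. Let $\omega_c$ be the weight $\omega_j$ of its job. Regard $\Gamma$ as a Fourier multiplier. For a vector $u$ and an operator $M$, write
\[
\|u\|_\Gamma^2=\langle u,\Gamma^{-1}u\rangle,\qquad\widetilde M=\Gamma^{-1/2}M\Gamma^{-1/2}.
\]
For each family define
\[
M_j=\sum_{c\subseteq j}\omega_c\,u_c\otimes u_c,\qquad M=\frac4wI+\sum_jM_j,
\]
where $c$ ranges over $w$-pieces.

\begin{lemma}\label{lem:pieces}
The following hold at each width $w$.
\begin{enumerate}
\item There are $O(\Lambda\lambda^2d)$ pieces, and $\sum_c\omega_c\lesssim d$.
\item If $c$ is a $w$-piece or a $2w$-piece with constant displacement, then $\|u_c\|_\Gamma\le2$.
\item If the displacements of job $j$ are within $O(\lambda^3b_j)$ of one another, then $\|\widetilde M_j\|\lesssim\lambda^4/\Lambda$.
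\item Averaged over the cuts and over an independent uniform shift of each job, $\widetilde M$ has spectrum in $[2c_1,C_1]$ for absolute constants $c_1,C_1>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Unless blocks are single visits, their length doubles when the width doubles. So each job has $O(P/\tau_j)$ pieces, and part 1 follows from Lemma~\ref{lem:design}. A piece with $l$ visits has $|\hat\sigma_c(f)|=|\sin(\pi lfb_j)/\sin(\pi fb_j)|$. For $l\le2T_j$ this gives $|\hat\sigma_c|^2\le4D_j$, which proves part 2.

For part 3, split the frequencies into runs $I$ of length at most $1/\tau_j$, each with $\Theta(P/\tau_j)$ members. For each run choose a modulated smooth bump $\kappa$, supported on an interval of length $\tau_j$, with $|\hat\kappa|\ge1$ on $I$ and $|\hat\kappa(f)|\lesssim(1+\tau_j\operatorname{dist}(f,I))^{-3}$. By \eqref{eq:slow}, $\|\sigma_c*\kappa\|_2^2\lesssim\min_ID_j/\tau_j$. A block has $O(\lambda)$ pieces, so the supports of the functions $\sigma_c*\kappa$ overlap at most $O(\lambda^4)$ times. Hence for $\sum\alpha_c^2=1$,
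\[
\Bigl\|\sum_c\alpha_cu_c\Bigr\|_\Gamma^2\lesssim\lambda^4\sum_I\frac{\min_ID_j}{\tau_j\min_I\Gamma},
\]
and the right side multiplied by $\omega_j$ is $O(\lambda^4s_j)$.

For part 4, averaging over the shift turns $M_j$ into the multiplier $\frac{\omega_j}P\sum_c|\hat\sigma_c(f)|^2\lesssim r_jD_j(f)$. A block has no interior cut from a larger width with probability at least $\prod_{i\ge1}(1-2^{-i})>0$. In that case its first piece has uniformly random length, so its expected $|\hat\sigma_c(f)|^2$ is $\Theta(D_j(f))$. Thus the average of $M$ is a multiplier comparable to $\Gamma$.
\end{proof}

\subsection{Rounding Operation}

Suppose we have at most $P$ \emph{units}. Unit $i$ has $O(\lambda^3)$ outcomes, a distribution $p_i$ on them, and a vector $v_i(o)$ in a $d$-dimensional inner product space for each outcome $o$. Put $\varepsilon=n^{-100}$. A unit is \emph{settled} if only one of its outcomes has mass at least $\varepsilon$. Let $k$ denote the number of unsettled units.

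\begin{algorithm}[Rounding Walk]\label{alg:walk}
Repeat the following while $k>2d$ in \emph{exact mode}, or while $k>0$ in \emph{complete mode}.
\begin{enumerate}
\item For each unsettled $i$, choose two outcomes $o_i,o_i'$ of mass at least $\varepsilon$. Let $\mu_i$ be the smaller mass, and put $x_i=\mu_i(v_i(o_i)-v_i(o_i'))$.
\item Choose a subspace of $\R^k$ of dimension at least $k/2$ on which $\sum z_ix_i=0$ in exact mode, or $\|\sum z_ix_i\|^2\le2\sum z_i^2\|x_i\|^2$ in complete mode.
\item Let $z$ be a standard Gaussian vector in this subspace, divided by $\lambda$. Replace $z$ by $0$ if $\|z\|_\infty>\frac12$.
\item For each unsettled $i$, move mass $z_i\mu_i$ from $o_i'$ to $o_i$.
\end{enumerate}
\end{algorithm}

The subspace exists in complete mode because the Gram matrix of the normalized $x_i$ has trace at most $k$, and so has at most $k/2$ eigenvalues above 2.

\begin{lemma}\label{lem:walk}
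Each $p_i$ is a martingale, and the expected number of steps is $O(\lambda^7)$. Let $X$ be the total change in $\sum_i\E_{p_i}v_i$. In exact mode $X=0$. In complete mode,
\[
\E\|X\|^2\le2\sum_i\operatorname{Var}(v_i),
\]
where the variances refer to the initial distributions. If also all $\|v_i(o)\|\lesssim\lambda^3$, then each step contributes at most $\lambda^3$ to the inner product of $X$ with a fixed unit vector, except with probability $n^{-\omega(1)}$.
\end{lemma}

\begin{proof}
The vector $z$ is symmetric, which gives the martingale property. Give each unit the potential $-\sum_o\ln p_i(o)$, summed over outcomes of initial mass at least $\varepsilon$. These masses stay at least $\varepsilon/2$, so the potential lies between $0$ and $O(\lambda^4)$. A step raises the total potential in expectation by at least $\frac12\E\|z\|^2\gtrsim k/\lambda^2$. So $k$ halves within $O(\lambda^6)$ expected steps, and it halves $O(\lambda)$ times.

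The bound on $\E\|X\|^2$ follows from step 2 and orthogonality of martingale increments, since $z_ix_i$ is the increment of $\E_{p_i}v_i$. In the last claim, the contribution of a step is bounded in absolute value by a Gaussian of standard deviation $O(\lambda^2)$.
\end{proof}

\subsection{Proof}

Give each job an independent uniform shift. On entering width $w$, each $2w$-piece $c$ has a tilt $\beta_c$, and we maintain
\begin{equation}\label{eq:inv}
\sigma*\Phi_w+w\sum_c\beta_c\,\sigma_c*\Phi_w'=\rho+F' .
\end{equation}
A job that is not awake is evenly spaced. It contributes the constant $1/b_j$ to both $\sigma*\Phi_w$ and $\sigma*\Phi_{w/2}$. In particular, \eqref{eq:inv} holds at width $w_0$ with no tilts and $F=0$.

By \eqref{eq:split}, the left side of \eqref{eq:inv} is the expectation of $\sigma*\Phi_{w/2}$ after each awake visit moves by $yw$, where $y$ has distribution
\[
\nu+\beta\nu'=(1-|\beta|)\,\nu+|\beta|\,(\nu+\operatorname{sign}(\beta)\nu').
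\]
Moving a piece $c$ by $yw$ changes $\sigma*\Phi_{w/2}$ by $-w\,(v_c(y)*\Phi_{w/2})'$, where
\[
v_c(y)=\int_0^yu_c(\cdot-sw)\,ds,\qquad\|v_c(y)\|_\Gamma\le2|y| .
\]
We run the rounding walk on these vectors, with the norm $\|\cdot\|_\Gamma$. The vector of a group of pieces with a common offset is the sum of their vectors.

We restrict offsets to $|y|\le\lambda^3$ and renormalize. After each call to the walk, we give every settled unit its main outcome. Since $P=O(n^{12})$ and $\varepsilon=n^{-100}$, these two adjustments add only $O(1)$ to $\|F\|_1$ in total. They increase the probability of any given offset by at most a constant factor.

\begin{algorithm}[Halving the Width]\label{alg:halve}
Carry out steps 1--3 independently for the two families.
\begin{enumerate}
\item Each $2w$-piece is a unit. With probability $1-|\beta_c|$ its outcome is \emph{ordinary}, meaning that its offset is still distributed as $\nu$, with vector $\E_\nu v_c$. Otherwise it is \emph{special} and has a definite offset drawn from $\nu+\operatorname{sign}(\beta_c)\nu'$. Round these units in complete mode. Newly awake jobs are ordinary.
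\item Divide the ordinary $w$-pieces into at most $2d$ groups. Each group consists of $O(\Lambda\lambda^2)$ pieces of one job, consecutive once special pieces are skipped. Give each group a common offset with distribution $\nu$, and round the groups in exact mode. Split each unsettled group of more than one piece into two halves, which inherit its distribution. Repeat on the unsettled groups until at most $2d$ single pieces remain unsettled.
\item Round the remaining pieces in complete mode. Move all visits by their offsets times $w$. Let $X$ be the sum of the changes from steps 1 and 3.
\item For each family, take its error $X$ and the operator $M$ of the \emph{other} family at the new positions. Put $\xi=2M^{-1}X$, and give each $w$-piece $c$ of the other family the tilt $\beta_c=\omega_c\langle u_c,\xi\rangle$.
\end{enumerate}
\end{algorithm}

Step 4 gives $\sum\beta_cu_c=2X-4\xi/w$. So \eqref{eq:inv} holds at width $w/2$ after we subtract $2\xi*\Phi_{w/2}$ from $F$ for each family.

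\begin{lemma}\label{lem:success}
With probability $1-o(1)$, we have $\widetilde M\succeq c_1I$ in every execution of step 4, and all tilts have absolute value at most $\lambda^{-2}$.
\end{lemma}

\begin{proof}
For each family and each width not yet completed, define its \emph{forecast} as the expectation of the operator $\widetilde M$ that step 4 will use at that width. In this expectation the shifts and cuts are fixed, current offsets have their current distributions, and offsets at later widths are independent with distribution $\nu$.

A job moves only at widths below $b_j$, so part 3 of Lemma~\ref{lem:pieces} always applies. By part 4 and the matrix Bernstein inequality~\cite{tropp}, with probability $1-o(1)$ every initial forecast is within $c_1/2$ of its mean. Follow the process until a forecast is more than $c_1$ from this mean, a tilt exceeds $\lambda^{-2}$, or the walks have taken $\lambda^{10}$ steps in total. There are $O(\lambda\ln\lambda)$ calls to the walk, so the last event has probability $o(1)$ by Lemma~\ref{lem:walk}.

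A step of the walk changes a forecast by $\sum_iz_iQ_i$. Here $-N_i\preceq Q_i\preceq N_i$, where $N_i$ is the part of the forecast due to unit $i$, because $\mu_i$ is at most the mass of either outcome. Each unit belongs to one job. Hence $Q_i^2\preceq\|N_i\|N_i$ and $\|\sum Q_i^2\|\lesssim\lambda^4/\Lambda$. Restricting a Gaussian vector to a subspace does not increase this matrix variance. By the tail bound for matrix Gaussian series~\cite{tropp}, the change has norm at most $\lambda^{-40}$, except with probability $n^{-\omega(1)}$.

Introducing tilts changes a forecast by $O(\lambda^{-2})$ per width. Giving settled units their main outcomes changes it by $o(1)$ in total. So the total change in each forecast is $o(1)$.

Finally, condition on the state before a width and on steps 1--3 for one family. Each new tilt of that family is $\omega_c$ times a fixed linear functional, of norm $O(1)$, applied to the error $X$ of the other family. The two runs are independent, so Lemma~\ref{lem:walk} bounds the tilt by $O(\lambda^{13}/\Lambda)$, except with probability $n^{-\omega(1)}$. A union bound completes the proof.
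\end{proof}

\begin{theorem}\label{thm:upper}
Every pinwheel instance with $n$ jobs and density at most 1 has a cycle $S$ with $\late(S)=O(\log n\,(\log\log n)^3)$.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:halve} at widths $w_0,\dots,1$. If the conclusion of Lemma~\ref{lem:success} fails in some step 4, discard that step, stop, and count all later costs as zero. Put $R=C(\ln\lambda)^{3/2}$ for a large constant $C$. The offset of each piece has distribution $O(\nu)$, and there are $O(\Lambda\lambda^2d)$ pieces. Hence
\begin{equation}\label{eq:tail}
\E\sum_cy_c^2\,\mathbf 1_{|y_c|>R}\le d .
\end{equation}
By the martingale property, the same estimate holds for the distributions at the start of step 3.

Let $Z_w$ be the sum of the absolute tilts on entering width $w$. A unit in step 1 has variance $O(|\beta_c|)$. Step 3 has at most $2d$ units, with expected total variance $O(dR^2)$ by \eqref{eq:tail}. Lemma~\ref{lem:walk} gives
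\[
\E\|X\|_\Gamma^2\lesssim\E Z_w+dR^2 .
\]
The new tilts satisfy
\[
\sum_c\omega_c\langle u_c,\xi\rangle^2+\frac4w\|\xi\|_2^2=\langle\xi,M\xi\rangle\lesssim\|X\|_\Gamma^2 .
\]
Since $\sum\omega_c\lesssim d$, Cauchy--Schwarz gives $\E Z_{w/2}\lesssim\sqrt{d\,(\E Z_w+dR^2)}$. By induction, $\E Z_w\lesssim dR$ at every width. The expected increase in $\|F\|_1$ is therefore
\[
O\bigl(\sqrt P\,\E\|\xi\|_2\bigr)=O\bigl(\sqrt{Pwd}\,R\bigr)=O(PR).
\]

Along a job, the offset changes only at the ends of special pieces and of groups. There are $O(dR)$ special pieces in expectation. Step 2 has $O(\ln\lambda)$ rounds, each creating $O(d)$ groups. Together with \eqref{eq:tail}, this bounds the expected increase in $V$ by $O(wdR^2)=O(PR^2)$.

There are $O(\lambda)$ widths, so some successful run has $V+\|F\|_1\lesssim P\lambda R^2$. Replacing the final tilted bumps of width $\frac12$ by point masses adds $O(P)$ to $\|F\|_1$. Now apply Lemma~\ref{lem:days}.
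\end{proof}

\section{A Nearly Matching Lower Bound}

The instance will have $\Theta(\log m/\log\log m)$ clusters of jobs, and we show that each cluster must deviate from its periods by a constant total amount. The main step is to show that a cluster cannot pass this cost to the others. For that we need an inequality for functions whose spectra lie in separate sectors of the plane.

\subsection{A Sector Inequality}

Fix a sufficiently small absolute constant $\gamma>0$ and put $p=1-\gamma$. Constants may depend on $\gamma$. Recall that $\|\cdot\|_p^p$ is subadditive. Points of $\R^2$ are written $(t,x)$ and frequencies $(\tau,h)$. The \emph{slope} of a frequency is $\tau/h$. For doubly periodic functions, $\|F\|_p^p$ is the mean of $|F|^p$. For doubly periodic measures, $\|\mu\|$ is the total variation per unit area.

\begin{fact}\label{fact:cz}
Let $T$ be a Fourier multiplier that vanishes at the origin and is smooth and homogeneous of degree zero elsewhere, with $C^2$ norm at most $M$ on the unit circle. If $T\mu$ is a trigonometric polynomial, then $\|T\mu\|_p\lesssim M\|\mu\|$, uniformly in the period lattice.
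\end{fact}

This is the weak type $(1,1)$ multiplier theorem~\cite{stein} followed by Kolmogorov's inequality. To transfer it from $\R^2$, smooth $\mu$ to a trigonometric polynomial, subtract its mean, and multiply by an increasingly wide band-limited bump. Since the lattice is arbitrary, we may make any linear change of variables before measuring $M$.

\begin{fact}\label{fact:hp}
Let $F$ be a Schwartz function on $\R^2$ with compact spectrum in $\{h>0,\ 0\le\tau\le h\}$, and let $F_n$ be its smooth dyadic pieces in $h$. Then $\|F\|_p\lesssim\|(\sum_n|F_n|^2)^{1/2}\|_p$. Also $F=\sum c_i\alpha_i$ in distributions, with $\sum|c_i|^p\lesssim\|F\|_p^p$. Here each \emph{atom} $\alpha_i$ has integral zero, is supported on a square $Q_i$, and is bounded by $|Q_i|^{-1/p}$.
\end{fact}

The first statement is Littlewood--Paley theory for $H^p(\R)$ in the variable $x$~\cite{triebel}. The second is the atomic decomposition of $H^p(\R^2)$~\cite[Chapter III]{stein}. To see that $\|F\|_{H^p}\lesssim\|F\|_p$, use a Schwartz kernel whose transform is $e^{-h}$ on the sector. Its radial maximal function is the Poisson maximal function in $x$ of a function with positive spectrum.

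\begin{fact}[\cite{burkholder}]\label{fact:concave}
If $f_n\ge0$ and the $\E_n$ average over successively finer dyadic grids, then $\int(\sum f_n)^{p/2}\lesssim\int(\sum\E_nf_n)^{p/2}$.
\end{fact}

Let $B$ be a large power of two and $\eta=B^{-\gamma}$. The symbol $\lessapprox$ hides a factor $B^{C\gamma}$ with $C$ absolute. Let $\chi$, supported in $[\frac12,2]$, generate a smooth dyadic partition of unity. Let $\theta$ be supported in $[0,1]$, equal to 1 on $[\eta/2,1-\eta/2]$, and satisfy $|\theta^{(r)}|\lesssim_r\eta^{-r}$. For $g\in[B]$ define
\[
\hat K_g(\tau,h)=\chi(h)\,\theta(B\tau/h-g+1),\qquad L_g(t,x)=x+gt/B .
\]
Integration by parts gives
\begin{equation}\label{eq:tube}
|K_g(t,x)|+|\nabla K_g(t,x)|\lessapprox B^{-1}\bigl(1+|t|/B+|L_g(t,x)|\bigr)^{-100}.
\end{equation}
Put $\Omega(y)=(1+|y|/B)^{-10}$. For a bounded function $f$ on the lattice $\frac18\Z^2$, define
\[
M=B^{-2}\sum_y|f(y)|\Omega(y),\qquad E_g=B^{-2}\int_{[0,B]^2}\Bigl|\sum_yf(y)K_g(z-y)\Bigr|^2dz .
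\]

\begin{lemma}\label{lem:digits}
There is a set $\mathcal A_B\subseteq[B]$ of size at least $(1-10\eta)B$, avoiding the first and last $\lceil3\eta B\rceil$ indices, with the following property. For every $f$ with $E_g=0$ for all $g\notin\mathcal A_B$, at most $B^{0.995}$ indices satisfy $E_g>B^{-0.005}M^2$.
\end{lemma}

\begin{proof}
We first show that the vectors $(\min(E_g/M^2,1))_g$ have an $\ell^1$ net in $[0,1]^B$ of radius $B^{0.95}$ and size $\exp(O(B^{0.9}\log B))$.

Put $a_y=f(y)\Omega(y)/(B^2M)$, so that $\sum|a_y|=1$. For a given $g$, put $k_y=BK_g(\cdot-y)/\Omega(y)$ and $v=\sum a_yk_y$, both in $L^2([0,B]^2)$. Then $E_g/M^2=\|v\|^2$, and \eqref{eq:tube} gives
\[
|\langle k_y,k_{y'}\rangle|\lessapprox B\,(1+|L_g(y-y')|)^{-10}\,\Omega(y)\Omega(y').
\]
We may discard the points with $|y|>B^2$, at a total error of $o(1)$.

Let $s=B^{0.9}$. Keep each $y$ independently with probability $\pi_y=\min(1,s|a_y|)$. Put $\tilde a_y=a_y/\pi_y$ if $y$ is kept, and $\tilde a_y=0$ otherwise. The error $\epsilon_y=\tilde a_y-a_y$ has mean zero and variance at most $a_y'/s$, where $a_y'=|a_y|\mathbf 1_{\pi_y<1}\le1/s$. Define
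\[
\psi_g=\sum_{y,y'}a'_ya'_{y'}(1+|L_g(y-y')|)^{-10}.
\]
The average over $g$ of $(1+|L_g(u)|)^{-10}$ is $O(1/(1+|u|)+1/B)$. Splitting the sum at $|y-y'|=\sqrt s$ gives $\avg_g\psi_g\lesssim s^{-1/2}$.

Estimate $\|v\|^2$ by $\tilde E_g=\sum_{y\ne y'}\tilde a_y\overline{\tilde a_{y'}}\langle k_y,k_{y'}\rangle+\sum_y\pi_y|\tilde a_y|^2\|k_y\|^2$. The error is
\[
\sum_{y\ne y'}\epsilon_y\overline{\epsilon_{y'}}\langle k_y,k_{y'}\rangle
+2\operatorname{Re}\sum_y\epsilon_y\langle k_y,v\rangle-\sum_y\epsilon_y\overline{a_y}\|k_y\|^2 .
\]
The second moments of these three terms are respectively
\[
\lessapprox B^2\psi_g/s^2,\qquad\lessapprox\|v\|^2B\sqrt{\psi_g}/s,\qquad\lessapprox B^2/s^3 .
\]
For the middle term we bounded $\sum a_y'\,k_y\otimes k_y$ by its Hilbert--Schmidt norm. After both numbers are clipped to $[0,1]$, their difference is $O(|\tilde E_g-\|v\|^2|/(1+\|v\|))$. Its expected sum over $g$ is therefore $\lessapprox B^{15/16}$.

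Some sample attains this bound up to a constant and keeps at most $3s$ points. The estimates depend only on the triples $(y,\tilde a_y,\pi_y)$ of the kept points. Rounding these to multiples of $B^{-10}$ gives the net.

Now omit each index independently with probability $\eta$. Consider a net vector with sum at least $B^{0.99}/2$. By a Chernoff bound, its omitted coordinates sum to more than $B^{0.95}$, except with probability $\exp(-c\eta B^{0.99})$. So some choice omits at most $2\eta B$ indices and works for all such vectors. Omit the indices at the two ends as well, and let $\mathcal A_B$ be what remains. If $E_g$ vanishes off $\mathcal A_B$, then $\sum_g\min(E_g/M^2,1)\le B^{0.99}$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:sector}
Divide an interval $I$ into $B$ equal parts. For $g\in\mathcal A_B$, let $F_g$ be trigonometric polynomials with a common period lattice. Suppose that each frequency of $F_g$ has $h>0$ and slope in the $g$th part, at distance at least $\eta|I|/B$ from its ends. Then
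\[
\avg_{g\in\mathcal A_B}\|F_g\|_p^p\le B^{-\gamma}\Bigl\|\sum_gF_g\Bigr\|_p^p .
\]
\end{lemma}

\begin{proof}
Change variables so that $I=[0,1]$. After multiplying by an increasingly wide band-limited bump, it suffices to prove the inequality on $\R^2$ for Schwartz functions with compact spectra and margin $\eta/2$. Let $F=\sum F_g$.

A subscript $n$ on a kernel denotes its dilation $4^nK(2^n\cdot)$. The dyadic pieces of $F_g$ are the functions $F*K_{g,n}$, and these vanish for $g\notin\mathcal A_B$. Choose a smooth $\hat\Psi$ supported where $\frac14\le|(\tau,h)|\le4$ and equal to 1 on the supports of all the $\hat K_g$. Put
\[
\mathcal M_nF=|F*\Psi_n|*B^{-2}\Omega_n .
\]
By Poisson summation, $F*K_g=\frac1{64}\sum_y(F*\Psi)(y)K_g(\cdot-y)$. Since $F*\Psi$ is band-limited, the weighted lattice sum of its absolute value is at most a constant times the weighted integral. So Lemma~\ref{lem:digits} applies, after translation and dilation, to every dyadic square $Z$ of side $B2^{-n}$. For all but $B^{0.995}$ indices $g$, which we call \emph{heavy} for $Z$,
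\[
\frac1{|Z|}\int_Z|F*K_{g,n}|^2\lesssim B^{-0.005}\inf_Z(\mathcal M_nF)^2 .
\]

Fix these heavy sets. Let $\mathbf 1_{g,n}$ indicate the squares of side $B2^{-n}$ for which $g$ is heavy, and define the sublinear operators
\[
\mathcal SF=\Bigl(\sum_n(\mathcal M_nF)^2\Bigr)^{1/2},\qquad
\mathcal H_gF=\Bigl(\sum_n\mathbf 1_{g,n}|F*K_{g,n}|^2\Bigr)^{1/2}.
\]
Facts~\ref{fact:hp} and~\ref{fact:concave} give $\|F_g\|_p^p\lesssim B^{-0.002}\|\mathcal SF\|_p^p+\|\mathcal H_gF\|_p^p$. We claim that every atom $\alpha$ satisfies
\begin{equation}\label{eq:atom}
\|\mathcal S\alpha\|_p^p\lessapprox1,\qquad\avg_g\|\mathcal H_g\alpha\|_p^p\lessapprox B^{-0.005}.
\end{equation}
By a dyadic dilation, assume that its square $Q$ has side $\Theta(1)$. Measure $z$ from the center of $Q$. We consider three ranges of $n$.
\begin{enumerate}
\item Suppose $2^n\le B^{-10}$. Since $\int\alpha=0$, both $\mathcal M_n\alpha$ and $|\alpha*K_{g,n}|$ are $\lessapprox2^{3n}(1+2^n|z|/B)^{-10}$. The total contribution is $\lessapprox\sum_nB^22^{n(3p-2)}\le B^{-1}$.
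\item Suppose $2^n\ge B^{10}$. Outside $3Q$ both functions are $\lessapprox(B2^{-n})^8|z|^{-10}$, which contributes at most $B^{-1}$. By Plancherel, $\sum_n\|\mathcal M_n\alpha\|_2^2$ and $\sum_{g,n}\|\alpha*K_{g,n}\|_2^2$ are $O(1)$. By H\"older, $3Q$ contributes $O(1)$ and $O(B^{-p/2})$ to the two quantities in \eqref{eq:atom}.
\item There remain $O(\log B)$ values of $n$. Put $\phi=|\alpha|*B^{-2}\Omega_n$. This function varies by only a constant factor on each $Z$, and $\int\phi^p\lesssim B^{22\gamma}$. The integral over $Z$ of either $\mathcal M_n\alpha$ or $|\alpha*K_{g,n}|$ is $\lessapprox\int_Z\phi$. By H\"older, the integral of its $p$th power is $\lessapprox\int_Z\phi^p$. Each $Z$ is counted in $\mathcal H_g$ for only an $O(B^{-0.005})$ fraction of the indices.
\end{enumerate}
This proves \eqref{eq:atom}. The atomic decomposition now gives $\avg_g\|F_g\|_p^p\lessapprox B^{-0.002}\|F\|_p^p$, which suffices when $\gamma$ is small and $B$ is large.
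\end{proof}

\subsection{The Instance}

Let $B_k=2^kB_0$ and $\eta_k=B_k^{-\gamma}$. Choose the constant $B_0$ to be a power of two so large that Lemma~\ref{lem:sector} applies to every $B_k$ and $\sum_{k\ge0}10\eta_k\le\frac12$. Given a large $m$, let $K$ be the least integer with
\[
N:=B_1\cdots B_K\ge(\log m)^{2/\gamma}.
\]
Then $N=(\log m)^{O(1)}$ and $B_K=N^{o(1)}$.

There are $L=\lfloor\log m/(4\log 4N)\rfloor$ clusters. For cluster $i\in[L]$ put
\[
q_i=(4N)^i,\qquad H_i=C_2q_i,\qquad\delta_i=1/(100H_i),
\]
where $C_2$ is a large constant. Build a tree of intervals whose root $[\delta_i,2\delta_i]$ has height $K$. The children of an interval of height $k\ge1$ are those of its $B_k$ equal parts that are indexed by $\mathcal A_{B_k}$. The intervals at any one height have total length at least $\delta_i/2$.

For each leaf, with midpoint $\nu$, include $q_i$ jobs of \emph{slope} $\nu$ and period $\lceil m/(1-\nu)\rceil$. The clusters contain at most $\sqrt m$ jobs altogether. Add as many jobs of slope $0$ and period $m$ as density 1 allows. The resulting instance $A$ has periods in $[m,2m]$ and $1-1/m\le D(A)\le1$.

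\subsection{Proof}

Fix a cycle $S$ with no idle days. Measure time in \emph{rounds} of $m$ days, and repeat $S$ so that its length is an integer number $P$ of rounds. Let job $j$ have slope $\nu_j$, and put $b_j=1/(1-\nu_j)$. Let $n_j$ be its mean number of visits per round. If its visits are at times $t_k$, define its \emph{cost} by
\[
c_j=\frac1P\sum_k|t_{k+1}-t_k-b_j|,
\]
summing over one period. Then $|1-b_jn_j|\le c_j$.

\begin{lemma}\label{lem:cost}
The total cost $U=\sum_jc_j$ satisfies $U\lesssim1+\late(S)$.
\end{lemma}

\begin{proof}
Let $a_j\in[1,2]$ now denote the true period in rounds. Let $c_j^+$ and $c_j^-$ be the total lateness and earliness of job $j$ per unit time, relative to $a_j$. Then $\sum c_j^+=\late(S)$ and
\[
\sum_j(c_j^--c_j^+)/a_j=\sum_j(n_j-1/a_j)=m(1-D(A))\le1 .
\]
So $\sum c_j^-\le2+2\late(S)$. Replacing $a_j$ by $b_j$ changes the total by at most $\sum n_j/m=1$.
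\end{proof}

We may assume $U\le\log m$. Lift a $P$-periodic measure on $\R$ to $(\R/P\Z)\times(\R/\Z)$ by the map $t\mapsto(-t,t)$. The lift has the same mean mass, and its Fourier coefficient at $(\tau,h)$ is the original coefficient at $h-\tau$. Let $\rho_j$ be the lift of the measure with a unit mass at each visit to $j$. Every day is used exactly once, so
\begin{equation}\label{eq:flat}
\sum_j\hat\rho_j(\tau,h)=0\qquad\text{if }0<|h-\tau|<m .
\end{equation}

The visit measure minus its translate by $b_j$ is the derivative of a sum of signed indicators of the intervals between $t_{k+1}$ and $t_k+b_j$. That sum has mean absolute value at most $c_j$. With $y=\tau-h\nu_j$, this difference operator has symbol $1-e(b_jy)$. On $|y|\le\frac14$, the function $2\pi iy/(1-e(b_jy))$ agrees with the Fourier transform of a measure of mass $O(1)$. Hence there is a measure $\mu_j$ with $\|\mu_j\|\lesssim c_j$ such that
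\begin{equation}\label{eq:transport}
(\tau-h\nu_j)\,\hat\rho_j(\tau,h)=(h-\tau)\,\hat\mu_j(\tau,h)\qquad\text{if }|\tau-h\nu_j|\le\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:cluster}
If $m$ is large and $U\le\log m$, then every cluster has total cost $\Omega(1)$.
\end{lemma}

\begin{proof}
Fix a cluster, drop the index $i$, and let $c$ be its total cost. Fix a smooth even $\zeta$ supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. For a smooth function $\phi$ supported in $[\delta,2\delta]$, let $T_\phi$ be the multiplier $\mathbf 1_{h>0}\,\phi(\tau/h)\zeta(h/H)$.

We first record a consequence of \eqref{eq:transport}. Let $I\subseteq[\delta,2\delta]$ be an interval, let $B\ge1$, and consider some jobs with slopes at most $2\delta$. Suppose that each $\phi_j$ is supported in $I$, vanishes within $|I|/B^2$ of $\nu_j$, and satisfies $|\phi_j^{(r)}|\lesssim(B^2/|I|)^r$ for $r\le10$. Then
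\begin{equation}\label{eq:leak}
\Bigl\|\sum_jT_{\phi_j}\rho_j\Bigr\|_p\lesssim\frac{B^{22}}{|I|}\sum_jc_j .
\end{equation}
Indeed, \eqref{eq:transport} applies on the support of the multiplier. It gives $T_{\phi_j}\rho_j=T_{\psi_j}\mu_j$, where $\psi_j(s)=\phi_j(s)(1-s)/(s-\nu_j)$. Rescale $I$ to $[0,1]$, and write $\psi_j$ as a fixed bump times a Fourier series of period 3. Its $l$th coefficient is $O(B^{22}|I|^{-1}(1+|l|)^{-10})$. For each $l$, combine the measures $\mu_j$ with these coefficients and apply Fact~\ref{fact:cz} with $M=O((1+|l|)^2)$. Summing $p$th powers over $l$ proves \eqref{eq:leak}.

For a tree interval $I$ of height $k$, choose a cutoff $\phi_I$ supported in $I$. It vanishes within $\eta_k|I|$ of the ends, equals 1 at distance at least $2\eta_k|I|$ from them, and has $r$th derivative $O((\eta_k|I|)^{-r})$. Let $\rho_I$ and $c_I$ be the sums of $\rho_j$ and $c_j$ over the jobs with slope in $I$. Define
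\[
X_I=T_{\phi_I}\rho_I,\qquad x_k=q^{-p}\avg_{I\text{ of height }k}\|X_I\|_p^p .
\]
Since $q\delta$ is a constant, concavity gives
\begin{equation}\label{eq:avg}
\avg_{I\text{ of height }k}\bigl(c_I/(q|I|)\bigr)^p\lesssim c^p .
\end{equation}

\emph{The root.} Let $I$ be the root. By \eqref{eq:flat}, $-X_I$ is the sum of $T_{\phi_I}\rho_j$ over the jobs outside this cluster. The earlier clusters have $O(q+U)=O(q)$ visits per round, so Fact~\ref{fact:cz} bounds their contribution by $O(B_K^2q)$. All other jobs have slope at most $\delta/2$, so \eqref{eq:leak} bounds their contribution by $O(B_K^{22}Uq)$. Thus
\[
x_K\lesssim B_K^{22}\log m .
\]

\emph{Descending the tree.} Let $I$ have height $k\ge1$ and children $I'$. Then
\[
X_I-\sum_{I'}X_{I'}=\sum_{I'}T_{\phi_I-\phi_{I'}}\rho_{I'} .
\]
Both cutoffs equal 1 within $\eta_{k-1}|I'|$ of the slope of every job in $I'$. So \eqref{eq:leak} applies with $B=B_k$. Lemma~\ref{lem:sector} and \eqref{eq:avg} give $x_{k-1}\le B_k^{-\gamma}x_k+O(B_k^{22}c^p)$. Iterating,
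\[
x_0\le N^{-\gamma}x_K+O(c^p)\sum_{k\ge1}B_k^{22}(B_1\cdots B_{k-1})^{-\gamma}=o(1)+O(c^p).
\]
The series converges because $B_1\cdots B_{k-1}\ge2^{k(k-1)/2}$.

\emph{The leaves.} Let $I$ be a leaf with midpoint $\nu$, and let $n_I$ be the mean mass of $\rho_I$. Since $U=o(q)$, we have $n_I\asymp q$. Put $Y=\rho_I*\kappa$, where $\hat\kappa(\tau,h)=\zeta(h/H)\,\zeta(4(\tau-h\nu))$. The measure $\rho_I$ consists of unit masses, and $\int|\kappa|^p\lesssim H^{p-1}$. Therefore
\[
\|Y\|_p^p\lesssim n_IH^{p-1},
\]
and we choose $C_2$ so that this gives $\|Y\|_p^p\le n_I^p/2$.

The function $Y-n_I-2\operatorname{Re}X_I$ has mean zero. By \eqref{eq:transport}, its other Fourier coefficients are
\[
\bigl(1-\phi_I(\tau/h)\bigr)\frac{h-\tau}{\tau-h\nu}\ \hat\kappa\sum_{j:\,\nu_j=\nu}\hat\mu_j,
\]
where $\phi_I(\tau/h)$ means $0$ when $h=0$. In the coordinates $(\tau-h\nu,\ h|I|)$, the factor before $\hat\kappa$ is homogeneous of degree zero, with $C^2$ norm $O(1/|I|)$ on the unit circle. Fact~\ref{fact:cz} gives
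\[
n_I^p\le\|Y\|_p^p+2\|X_I\|_p^p+O\bigl((c_I/|I|)^p\bigr).
\]
Averaging over the leaves and using \eqref{eq:avg}, we get $1\lesssim x_0+c^p\le o(1)+O(c^p)$. Hence $c=\Omega(1)$.
\end{proof}

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$, there is a pinwheel instance with periods in $[m,2m]$ and density at most 1 for which every cycle $S$ has $\late(S)=\Omega(\log m/\log\log m)$. Consequently $W(n)=\Omega(\log n/\log\log n)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cluster}, either $U>\log m$ or $U\gtrsim L\asymp\log m/\log\log m$. Lemma~\ref{lem:cost} gives the first claim. The instance has at most $2m$ jobs, so the second follows on taking $m=\lfloor n/2\rfloor$.
\end{proof}

\section{Conclusion}

For instances with $n$ jobs and density at most 1, the worst-case average number of overdue jobs satisfies
\[
\frac{\log n}{\log\log n}\lesssim W(n)\lesssim\log n\,(\log\log n)^3 .
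\]
In particular, any lower bound on $J(m)$ with exponent greater than 1 must distinguish maximum lateness from average lateness.

We conjecture that $J(m)=(\log m)^{1+o(1)}$ as well, which would give $1-G(m)=(\log m)^{1+o(1)}/m$. Our proof does not establish this. The places where a job becomes late are chosen during the rounding, whereas hard deadlines would require reserving slack at those places in advance. A second question is whether the cycles of Theorem~\ref{thm:upper} can be found in polynomial time. The main obstacle is the use of Brouwer's theorem in Lemma~\ref{lem:design}.

\begin{thebibliography}{99}
\bibitem{alon} N. Alon and A. Graur. Efficient splitting of necklaces. ICALP, 2021.
\bibitem{arisan} Arisan. Kawamura's pinwheel density conjecture holds for smallest period at most five and fails from six. As cited in \cite{fetik,fgow}.
\bibitem{bdg} N. Bansal, D. Dadush and S. Garg. An algorithm for Koml\'os conjecture matching Banaszczyk's bound. \emph{SIAM J. Comput.} 48, 2019.
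\bibitem{burkholder} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem{fetik} F. Fetik. Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834, 2026.
\bibitem{fgow} H. Fujiwara, G. Gutowski, K. Ouchi and A. Wolff. A simple computer-assisted proof of sharp density bounds for real-period pinwheel scheduling. arXiv:2611.10624, 2026.
\bibitem{holte} R. Holte, A. Mok, L. Rosier, I. Tulchinsky and D. Varvel. The pinwheel: a real-time scheduling problem. HICSS, 1989.
\bibitem{ingham} A. E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9, 1934.
\bibitem{kawamura} A. Kawamura. Proof of the density threshold conjecture for pinwheel scheduling. STOC, 2024.
\bibitem{kkk} A. Kawamura, Y. Kobayashi and Y. Kusano. Pinwheel covering. CIAC, 2025.
\bibitem{kst} D. Kempe, L. J. Schulman and O. Tamuz. Quasi-regular sequences and optimal schedules for security games. SODA, 2018.
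\bibitem{lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 1978.
\bibitem{lm} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{mrk} A. Mishra, P. Rho and R. Kleinberg. Improving pinwheel density bounds for small minimums. arXiv:2508.18422, 2025.
\bibitem{rv} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61, 2008.
\bibitem{stein} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{triebel} H. Triebel. \emph{Theory of Function Spaces}. Birkh\"auser, 1983.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\end{thebibliography}

\end{document}
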